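# Exact Shortest Tours of Convex Polygons with $L$-Bit Data in $\tilde O(nL^2)$ Arithmetic Operations, with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior-point algorithms minimize a sum of Euclidean norms without suffering from degeneracy, but they return only $\epsilon$-optimal solutions. In this paper, they are used to solve the touring polygons problem exactly. The input is a cyclic sequence of $k$ convex polygons in the plane without obstacles. The polygons may intersect in any way, and they are given by $n$ half-planes with $L$-bit integer coefficients, $L\ge\log n$. We present a randomized algorithm which computes a shortest closed tour visiting the polygons in order. It uses an expected $\tilde O(nL^2)$ unit-cost real operations, including roots of polynomials of bounded degree. The bound is $\tilde O(nL)$ when a starting point is given. The best published bound known to us for that case is $O(k^2n)$. As an application, a shortest closed curve meeting $n$ lines with $L$-bit coefficients is computed in an expected $\tilde O(nL^2)$ operations. The best published bound known to us is $O(n^4)$.

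## 1. Introduction

There are two ways to minimize a sum of Euclidean distances. Geometric algorithms construct the exact solution, but they become slow when consecutive points of the solution coincide. Convex programming is indifferent to such degeneracy, but it produces digits rather than the solution. Xue and Ye [12] made this comparison for the shortest network under a given Steiner topology. Their interior-point algorithm, which uses elimination on a tree, needs $O(N^{1.5})$ operations per digit. The exact construction of Hwang and Weng [8] needs $O(N^2)$ operations and does not cover every degenerate case. It is natural to ask whether convex programming can give the exact answer and keep its speed. We show that it can when the network is a path or a cycle whose vertices are confined to convex polygons.

This is the *touring polygons problem*. Its oldest instances are Heron's shortest path touching a line and Fagnano's shortest triangle inscribed in a triangle. Both are solved by unfolding the path with reflections, a technique used in many later algorithms [3].

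Dror, Efrat, Lubiw, and Mitchell [5] studied $k$ convex polygons with $n$ edges and a given starting point. They obtained an $O(kn\log(n/k))$ algorithm for disjoint polygons and an $O(k^2n\log n)$ algorithm for intersecting polygons. Tan and Jiang [11] improved these bounds to $O(kn)$ and $O(k^2n)$. Such algorithms serve as subroutines in [1, 10]. They are deterministic and do not depend on $L$, and [5] also allows obstacles called fences, which we do not treat. A shortest tour of $n$ lines reduces to a watchman route [6] and can therefore be found in $O(n^4)$ operations [11].

Polishchuk and Mitchell [9] applied conic programming to touring problems. The interior-point algorithm of Dong, Lee, and Ye [4] for programs of small treewidth gives an $\epsilon$-optimal tour in $\tilde O(n\log(1/\epsilon))$ operations. However, a product of $k$ reflections has entries with on the order of $kL$ bits. A termination rule of the kind used in linear programming [13] would ask for at least that many digits, and the cost would again be quadratic.

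In this paper, we avoid computing that many digits of the whole tour. There are two main steps.

1. We prove that $O(L)$ digits of a dual solution determine, to high accuracy, the direction of *every* nonzero leg of an optimal tour, however short the leg is. This allows us to cut the tour into blocks of bounded size which are separated by line segments.
2. We prove that near any given pair of endpoints, the optimal length of a block is given by at most 27 explicit formulas, however many polygons the block contains. For a block of $M$ polygons, "near" means $O(ML)$ digits.

We then alternately merge blocks and refine their endpoints. When $ML$ digits are needed, only $O(k/M)$ variables remain. The result is an exact randomized algorithm with $\tilde O(nL^2)$ expected real operations, and $\tilde O(nL)$ if a starting point is given. No general position assumption is made.

The rest of this paper is organized as follows. In section 2, we describe the problem and two known tools. In section 3, we derive two estimates from conic duality. In section 4, we reduce the problem to blocks of bounded size. In section 5, we study the length function of a block. In section 6, we present the algorithm and its complexity. Applications are given in section 7, and we conclude in section 8.

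## 2. The touring problem

Let $P_1,\dots,P_k$ be nonempty compact convex polygons in $R^2$, where segments and points are allowed. Each is an intersection of closed half-planes. There are $n$ half-planes in all, with integer coefficients of at most $L\ge\log n$ bits. The problem is

$$\min\ f(x)=\sum_{i=1}^k\|x_{i+1}-x_i\|\quad\text{s.t.}\quad x_i\in P_i,\qquad(2.1)$$

with indices taken modulo $k$. We call $d_i=x_{i+1}-x_i$ the $i$th *leg* and write $f^*$ for the optimal value. A tour is *$\epsilon$-optimal* if it is feasible and $f(x)\le f^*+\epsilon$. The problem is *pinned* if some $P_i$ is a point.

We count unit-cost operations on real numbers, including comparisons, random choices, and real roots of polynomials of bounded degree. The notation $\tilde O$ hides factors polylogarithmic in the size and in the number of digits. The letter $K$ denotes a bound of the form $2^{O(L)}$, which may change from line to line.

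The first tool is quantifier elimination, together with Cauchy's bound on roots [2].

**Fact 2.1.** *Consider a first-order formula over the reals with a bounded number of variables and polynomials, and with bounded degrees.*

(a) *For real coefficients, one can decide the formula, find a point satisfying it, or compute a cylindrical cell decomposition for it in $O(1)$ operations.*

(b) *Suppose that its coefficients are $H$-bit integers and that it defines a subset of $R$. Then every nonzero boundary point of that set has absolute value between $2^{-O(H)}$ and $2^{O(H)}$.*

We call the lines bounding the half-planes *boundary lines* and their intersection points *crossings*. All crossings lie within distance $K$ of the origin. We will often use the following *separation bounds*.

- Two distinct boundary lines either make an angle at least $1/K$ or are parallel at distance at least $1/K$.
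- A crossing is at distance at least $1/K$ from every other crossing and from every boundary line not containing it.

We can test in $O(n\log n)$ operations whether all the polygons have a common point, so we assume that they do not. Then some three half-planes have no common point by Helly's theorem, and $f^*\ge1/K$.

The second tool is the following theorem.

**Fact 2.2** (Dong, Lee, and Ye [4, Theorem 1.3]). *Consider $\min\{c^Tz: Az=b,\ z\in\prod C_i\}$ with $N$ variables and $A$ of full row rank. Assume the following.*

- *Each $C_i$ is a convex set of bounded dimension, with an $O(1)$ membership test and a given inscribed ball of radius $r$.*
- *The product has diameter $R$ and contains a ball of radius $r$ centered at a solution of $Az=b$.*
- *A tree decomposition of width $\tau$ is given for the graph joining the rows of $A$ that involve a common $C_i$.*

*Then a feasible point with objective error at most $\epsilon\|c\|R$ can be found in expected time $\tilde O(N\tau^2\log(R/r)\log(R/(r\epsilon)))$.*

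We apply it to cyclic sums $\sum_{i=1}^m g_i(z_i,z_{i+1})$ of convex functions, where each $z_i$ ranges over an interval or a disk. After scaling, $\|z_i\|\le1$ and $|g_i|\le1$. Take
$$C_i=\{(z,z',t):\|z\|,\|z'\|\le1,\ g_i(z,z')\le t\le3\},$$
and equate $z'$ in $C_i$ with $z$ in $C_{i+1}$. Then $r=1$, $R=O(\sqrt m)$, and $\tau=O(1)$. Hence such a sum can be minimized in $\tilde O(m)$ operations per digit.

The support function of a polygon and the distance to a polygon take $O(\log n)$ operations to evaluate, so they may appear in $g_i$. In particular, an $\epsilon$-optimal tour is obtained by minimizing $f(x)+2\sum\mathrm{dist}(x_i,P_i)$ and then projecting each $x_i$ onto $P_i$.

## 3. Conic duality

As in [12], a dual solution assigns to each leg a vector $u_i$ with $\|u_i\|\le1$. Put $w_i=u_{i-1}-u_i$ and $D(u)=\sum_i\min_{p\in P_i}\langle w_i,p\rangle$. Then $\max D=f^*$, and $f(x)-D(u)$ equals

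$$\mathrm{gap}(x,u):=\sum_i\big(\|d_i\|-\langle u_i,d_i\rangle\big)+\sum_i\Big(\langle w_i,x_i\rangle-\min_{p\in P_i}\langle w_i,p\rangle\Big).\qquad(3.1)$$

Every term is nonnegative. We call $x$ and $u$ *complementary* if the gap is zero.

We also need *open chains* $P_1,\dots,P_m$ with given *end forces* $u_0,u_m$ in the unit disk. The objective is then

$$\langle u_0,x_1\rangle+\sum_{i<m}\|d_i\|-\langle u_m,x_m\rangle.\qquad(3.2)$$

The gap is again defined by (3.1). By the minimax theorem, $x$ minimizes (3.2) exactly when it is complementary to some $u$ with these end forces.

### 3.1. Displacements

For $\|u\|\le1$, define the seminorm $|\xi|_u=(\|\xi\|^2-\langle u,\xi\rangle^2)^{1/2}$.

**Lemma 3.1.** *Let $u$ be an optimal dual solution of* (2.1), *let $x,x'$ be $\epsilon$-optimal, and put $\xi_i=x_i-x_i'$. Then $|\xi_i|_{u_i}\le|\xi_j|_{u_j}+K\sqrt\epsilon$ for all $i,j$.*

*Proof.* Each term of (3.1) is at most $\epsilon$ for both tours. Hence $|d_l|_{u_l}^2\le2\|d_l\|\epsilon$, and likewise for $d_l'$. So $|\xi_l|_{u_l}$ and $|\xi_{l+1}|_{u_l}$ differ by at most $K\sqrt\epsilon$. Also $|\langle w_{l+1},\xi_{l+1}\rangle|\le\epsilon$, so $|\xi_{l+1}|^2_{u_l}$ and $|\xi_{l+1}|^2_{u_{l+1}}$ differ by at most $K\epsilon$. Take square roots and sum along the tour. ∎

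### 3.2. Directions of short legs

Formula (3.1) shows that a nearly optimal dual vector is close to the direction of a *long* optimal leg. The next lemma does not depend on the length of the leg.

**Lemma 3.2.** *Consider an open chain of $m\le K$ polygons with $L$-bit data. Let $x$ and $u$ be complementary. Let $v_0,\dots,v_m$ be vectors in the unit disk such that $\mathrm{gap}(x,v)$, $\|v_0-u_0\|$, and $\|v_m-u_m\|$ are at most $\epsilon\le1$. Then $\|v_i-u_i\|\le K\epsilon^{1/8}$ whenever $d_i\ne0$.*

*Proof.* Since $u_i$ is a unit vector, it suffices to prove that $\langle v_i,u_i\rangle\ge1-K\epsilon^{1/4}$.

Take a point $y^\circ$ inside leg $i$. There are a point $z$ and a radius $R\ge1/K$ such that $\|y^\circ-z\|<R/8$ and every boundary line meeting the closed disk $B(z,R)$ passes through $z$. Indeed, by the separation bounds we can take for $z$ a crossing near $y^\circ$. If there is none, we use a smaller radius and the projection of $y^\circ$ on the only nearby line. If there is no such line either, we take $y^\circ$ itself.

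Move the origin to $z$, and move $y^\circ$ slightly along the leg so that $y^\circ\ne0$. Each $P_l$ meeting the disk agrees there with a convex cone $C_l$. Suppose that $\|x_l\|\le R/2$. Then $P_l$ contains $0$, $2x_l$, and $x_l+Re/2$ for every unit vector $e\in C_l$. Thus

$$\langle u_l-u_{l-1},x_l\rangle=0,\qquad\langle v_l-v_{l-1},e\rangle\le2\epsilon/R.\qquad(3.3)$$

A *state* is a point $y$ on a leg $l$, together with the vectors $u=u_l$ and $v=v_l$. We include an initial state at $x_1$ with index $0$ and a final state at $x_m$ with index $m$.

Follow the path backward from $y^\circ$. Either we reach the initial state inside $B(0,R/2)$, or we first cross the annulus $R/4\le\|y\|\le R/2$. In the second case, (3.1) gives a state in the annulus with $1-\langle v,u\rangle\le4\epsilon/R$. In both cases we obtain a *first state* at which $\|u-v\|\le K\sqrt\epsilon$. Going forward, we obtain a *last state* in the same way. We consider only the states between these two.

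For $y\ne0$, define
$$\alpha=\arccos\langle u,y/\|y\|\rangle,\qquad\beta=\arccos\langle v,y/\|y\|\rangle.$$
Along a nonzero leg, $u$ is the direction of motion, so $\alpha$ decreases by exactly the angle that $y$ sweeps about the origin. The number $\beta$ is the spherical distance between $(y/\|y\|,0)$ and $(v,\sqrt{1-\|v\|^2})$, so it decreases by at most that angle. At a point $x_l$, (3.3) shows that $\alpha$ is unchanged and that $\beta$ decreases by at most $K\sqrt\epsilon$.

*Case 1: the path meets the origin.* By symmetry, suppose that it does so after $y^\circ$. On arrival $\alpha=\pi$. Since $\alpha$ never increases, $\alpha=\pi$ all the way back to the first state. So this part of the path runs along one ray, with unit direction $e=-u_i$ from the origin. At the first state $\langle v,e\rangle\le-1+K\sqrt\epsilon$. By (3.3), the same holds at $y^\circ$, as required.

*Case 2: the path avoids the origin.* Then $\beta-\alpha$ is nondecreasing up to a total error $K\sqrt\epsilon$. Its absolute value is at most $K\epsilon^{1/4}$ at the first and last states. Therefore, at every state,

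$$|\langle v-u,y/\|y\|\rangle|\le K\epsilon^{1/4}.\qquad(3.4)$$

If the line of leg $i$ contains the origin, this proves the claim.

Otherwise, cut the disk into sectors by the boundary lines and the coordinate axes. We may assume that $y^\circ$ lies in an open sector $W$. If $x_l\in W$, then $C_l$ contains the closure of $W$ and $u_l=u_{l-1}$. So the path is straight while it stays in $W$.

Let $y^-$ and $y^+$ be the points where the line of leg $i$ enters and leaves $W\cap B(0,R/2)$, and put $e^\pm=y^\pm/\|y^\pm\|$. Going backward from $y^\circ$, we reach either $y^-$ or the first state. There we have $\langle v-u_i,e^-\rangle\le K\epsilon^{1/4}$, and by (3.3) this inequality persists up to $y^\circ$. Similarly, $\langle v_i-u_i,e^+\rangle\ge-K\epsilon^{1/4}$. Since $u_i=(y^+-y^-)/\|y^+-y^-\|$, we obtain
$$\langle v_i-u_i,u_i\rangle\ge-K\epsilon^{1/4}\,\frac{\|y^+\|+\|y^-\|}{\|y^+-y^-\|}.$$
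Either $y^-$ and $y^+$ lie on the two sides of $W$, whose angle is at least $1/K$, or one of them has norm $R/2$ and $\|y^+-y^-\|\ge R/4$. In both cases the fraction is at most $K$. ∎

The lemma applies to an optimal closed tour after we cut the tour at its longest leg. That leg has length at least $1/K$, so $\|u-v\|\le K\sqrt\epsilon$ on it. Consequently, if $D(v)\ge f^*-\epsilon$, every nonzero leg of every optimal tour satisfies

$$\big\|v_i-d_i/\|d_i\|\big\|\le K\epsilon^{1/16}.\qquad(3.5)$$

## 4. Reduction to blocks of bounded size

We use four thresholds $h\gg\delta\gg\eta\gg\mu$. Each has the form $2^{-cL}$, where the absolute constant $c$ is sufficiently large in terms of the preceding ones.

### 4.1. Legs of length zero

Put $s_i=\sqrt{1-\|v_i\|^2}$. Compute a vector $v$ which maximizes $D(v)+\mu\sum s_i$ to within $\mu^2$. This is the dual of the hyperboloid approximation of [7]. Clearly $D(v)\ge f^*-(k+1)\mu$.

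Let $u$ be an optimal dual solution. Fix $i$, put $\Delta=\|u_i-v_i\|$ and $\lambda=\Delta^2/(8k^2)$, and replace $v$ by $(1-\lambda)v+\lambda u$. The value of $D$ does not decrease. The new $s_i$ is at least $\Delta\sqrt{\lambda(1-\lambda)}\ge\Delta^2/(4k)$. By concavity, every other $s_l$ loses at most $\lambda$. Hence
$$\|u_i-v_i\|^2\le8k(s_i+\mu).$$

If $s_i>\eta^2/(64k)$, then (3.5) shows that $d_i=0$ in every optimal tour. We delete each such leg and replace the polygons at its ends by their intersection. This does not change the optimal tours, and the remaining $u_i$ are still complementary to them. We normalize the remaining $v_i$ and keep the old notation. We now have **unit vectors $v_i$ such that $\|u_i-v_i\|\le\eta$ for all $i$, for some optimal dual solution $u$.**

### 4.2. Turning indices

Call $i$ a *turning index* if $P_i$ is a point or $\|v_{i-1}-v_i\|\ge\delta$. There are at least two turning indices. Otherwise all the legs of an optimal tour would have nearly the same direction.

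If $\|v_{i-1}-v_i\|\ge\delta$, we know the direction of $w_i$ up to an angle $O(\eta/\delta)$. This range contains at most one edge normal of $P_i$. Every optimal $x_i$ minimizes $\langle w_i,\cdot\rangle$ on $P_i$, so it lies on an edge or vertex $S_i$ which we can identify. If $P_i$ is a point, put $S_i=P_i$. We replace $P_i$ by $S_i$.

The component of $v_i$ along $v_{i-1}-v_i$ has absolute value $\|v_{i-1}-v_i\|/2$. So if $S_i$ is an edge, the component of $u_i$ normal to it has absolute value at least $\delta/4$. Thus $|\xi|_{u_i}\ge\delta\|\xi\|/4$ for $\xi$ parallel to $S_i$. By Lemma 3.1, there is a bound $K_0=2^{O(L)}$ such that any two $\epsilon$-optimal tours satisfy

$$\|x_i-x_i'\|\le K_0\big(\|x_j-x_j'\|+\sqrt\epsilon\big)\quad\text{for all turning indices }i,j.\qquad(4.1)$$

Next we locate the turning points of one optimal tour $x^*$ to within $h/4$. If some $S_j$ is a point, then by (4.1) a tour which is optimal to $O(L)$ digits suffices.

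Otherwise, fix a turning index $j$. The optimal length with $x_j$ prescribed is a convex function on $S_j$. Evaluate it exactly at the three quartile points of the current interval, and keep the half centered at the best one. After $O(L)$ rounds, (4.1) gives the required accuracy. Each evaluation is a pinned problem with $O(L)$-bit data.

We now shrink each $S_i$ to a rational segment of length at most $h$ which contains $x_i^*$. The solution $u$ remains complementary to $x^*$.

### 4.3. Straight stretches

Let $i$ and $j$ be consecutive turning indices. The chain $S_i,P_{i+1},\dots,P_{j-1},S_j$ is a *stretch*. The half-planes and boundary lines of $P_{i+1},\dots,P_{j-1}$ are called *inner*. Put $e=v_i$. The vectors $u_i,\dots,u_{j-1}$ are within $2k\delta$ of $e$.

Call a path from $S_i$ to $S_j$ *flat* if each nonzero leg makes an angle at most $h$ with $e$. The corresponding part of $x^*$ is flat. We will show that a bounded number of inner half-planes can replace all of them.

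**The axis.** Draw the line with direction $e$ through a point of $S_i$. Let $\Omega$ be its $h^{1/2}$-neighborhood, intersected with a disk of radius $K$ containing all the original crossings. Every flat path lies in $\Omega$. Call an inner line *steep* if it makes an angle at least $h^{1/4}$ with $e$. Choose a line $\Lambda$ by the first of these rules that applies.

1. If an inner line which is not steep meets $\Omega$, it is $\Lambda$.
2. If $\Omega$ contains two crossings of steep lines, $\Lambda$ joins them.
3. Otherwise $\Lambda$ has direction $e$. It passes through the only such crossing or, if there is none, through a point of $S_i$.

Under the first two rules, let $\Sigma$ be the strip of half-width $Kh^{1/4}$ about $\Lambda$, with $K$ independent of $h$. Under the third, let $\Sigma$ be the strip used to define $\Omega$. The separation bounds give the following properties.

- All flat paths lie in $\Sigma$, and their legs make smaller angles with $\Lambda$ than any steep line does.
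- Two distinct steep lines can meet in $\Sigma$ only on $\Lambda$.
- An inner half-plane whose line is neither steep nor $\Lambda$ contains all flat paths. Indeed, its line misses $\Omega$, and $x^*$ visits the half-plane.

We discard the half-planes of the last kind. To apply the rules, sort the steep lines along one side of the strip defining $\Omega$. By separation, the lines through a crossing in $\Omega$ are consecutive in this order. So it suffices to examine neighboring lines.

**The visiting conditions.** Use coordinates $(t,y)$ in which $\Lambda$ is the $t$-axis, directed along the path. A flat path is the graph of a function $y(t)$, which we extend by constants to all real $t$. It crosses each steep line exactly once. If that line meets $\Lambda$ at $t=c$, then $y$ has constant sign from $c$ to the point of crossing, because the graph is less steep than the line.

A steep half-plane is an *entry* if it contains the graph for large $t$, and an *exit* otherwise. The other half-planes have the form $\{\sigma y\ge0\}$ with $\sigma=\pm1$. We intersect $S_j$ with all the entries and $S_i$ with all the exits. This retains $x_i^*$ and $x_j^*$.

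For a half-plane $A$, let $I(A)=\{t:(t,y(t))\in A\}$. Consider the pairs $(A,A')$ in which $A$ belongs to $P_l$ and $A'$ belongs to $P_{l'}$, with $l\le l'$. We allow $A=A'$. A pair is *satisfied* if $t\le t'$ for some $t\in I(A)$ and $t'\in I(A')$. A flat path which visits the polygons in order satisfies every pair.

The converse holds when the zero set of $y$ is an interval or is empty. In that case, if all pairs are satisfied, every $I(A)$ is a closed interval meeting the original range of $t$. We can then visit $P_l$ at the largest of the starting abscissa and the numbers $\inf I(A)$, where $A$ belongs to $P_l$ or to an earlier inner polygon.

If $A$ is an exit or $A'$ is an entry, the pair is satisfied as soon as $I(A)$ and $I(A')$ are nonempty. The remaining pairs impose the conditions in the following table. Here $c$ is the abscissa at which the steep line meets $\Lambda$.

| $A$ | $A'$ | Condition |
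|---|---|---|
| entry | exit with a different line and the same $c$ | $\sigma y(c)\ge0$, with $\sigma$ determined by the slopes |
| entry | $\{\sigma y\ge0\}$ | $\sigma y(t)\ge0$ for some $t\ge c$ |
| $\{\sigma y\ge0\}$ | exit | $\sigma y(t)\ge0$ for some $t\le c$ |
| $\{\sigma y\ge0\}$ | $\{\sigma'y\ge0\}$ | $\sigma y(t)\ge0$ and $\sigma'y(t')\ge0$ for some $t\le t'$ |

The lines of any other entry–exit pair are crossed in the same order by all flat paths. Such a pair is always satisfied, because $x^*$ satisfies it.

For each choice of signs, keep the following pairs: those with the smallest and largest $c$ in the first row, one with the largest $c$ in the second row, one with the smallest $c$ in the third row, and one in the fourth row. These are at most 12 pairs, and they are found by sorting and scanning. Delete all other inner half-planes, and delete the polygons that have none left. Intersect the remaining polygons with a fixed large square. We call the result the *reduced stretch*. It is a relaxation of the stretch.

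Every flat path feasible for the reduced stretch can be made feasible for the whole stretch, with the same ends and no greater length. To do so, replace $y$ by zero between its first and last zeros. The new path lies in the convex hull of the old one, and it is still less steep than the steep lines. The retained conditions continue to hold. Each set $\{t:\sigma y(t)\ge0\}$ is now an interval, so the retained conditions imply all the others.

**Optimal paths remain flat.** Give the reduced stretch the end forces $u_i$ and $u_{j-1}$, and let $x'$ minimize (3.2). For any feasible path, its gap with the constant dual sequence $e$ differs from its objective value by at most $K\delta$. Comparing with $x^*$ gives $\mathrm{gap}(x',e)\le K\delta$. The data have $O(L+\log(1/h))$ bits, independently of $\delta$. So for $\delta$ small enough, Lemma 3.2 shows that $x'$ is flat.

Hence the stretch and the reduced stretch have the same minimum in (3.2). The path $x^*$ attains the former, by complementarity with $u$. It therefore attains the latter, and it has a complementary dual sequence on the reduced stretch.

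Join these sequences around the tour as follows. Write each $S_i$ three times, which does not change the problem. The first copy ends one reduced stretch, and the third copy starts the next. Assign $u_{i-1}$ and $u_i$ to the two new legs. The resulting dual solution is complementary to $x^*$, and it uses $u_i$ at the middle copy. Thus the reduced problem has value $f^*$, and Lemma 3.1 gives (4.1) for it. Every optimal tour of the reduced problem is complementary to this dual solution, so it is flat on every stretch. Therefore, we have the following theorem.

**Theorem 4.1.** *Problem* (2.1) *reduces to a touring problem with $O(L)$-bit data which consists of at most $k$ segments $S_i$, separated by chains with a bounded number of half-planes. The reduced problem has value $f^*$ and satisfies* (4.1). *Any optimal tour of it yields an optimal tour of* (2.1) *in $O(n)$ operations. The reduction takes an expected $\tilde O(nL)$ operations. If* (2.1) *is not pinned, it also solves $O(L)$ pinned problems with $O(L)$-bit data.* ∎

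## 5. The length function of a block

A *block* consists of segments $J\subset\Lambda$ and $J'\subset\Lambda'$, on two lines $\Lambda,\Lambda'$, with a chain of polygons between them. For $p\in\Lambda$ and $q\in\Lambda'$, let $B(p,q)$ be the length of a shortest path from $p$ through the chain to $q$. The function $B$ is convex, and it is 1-Lipschitz in each variable. We write $s,t$ for arclength on $\Lambda,\Lambda'$.

### 5.1. Unfolding

Group the consecutive coinciding points of a shortest path, and consider a group other than those at its two ends. If the group lies on no boundary line of its own polygons, the path is straight there. If it lies on exactly one such line, it can slide along that line, so the path is straight or is reflected. Otherwise it lies at a crossing.

Unfolding the reflections shows that at each $(p,q)$, the value of $B$ is given by one of finitely many *elementary functions*

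$$\varphi(p,q)=\|Tp-q\|,\qquad\psi(p,q)=\|p-a\|+\|b-q\|+c.\qquad(5.1)$$

Here $T$ is a product of reflections in boundary lines, at most one from each polygon. The points $a,b$ are the unfolded images of the first and last groups at crossings, and $c$ is the optimal length between these groups.

The block has *height* $H\ge L$ if its lines and all these $T,a,b$ have rational data of at most $H$ bits. The constants $c$ are unrestricted. We call $\psi$ *curved* unless $a\in\Lambda$ and $b\in\Lambda'$. All other elementary functions are *straight*.

A point of $\Lambda$ is *special* if it is one of the points $a$, or if $\Lambda$ is crossed there by one of the following lines:

- a boundary line of the chain;
- a line $T^{-1}\Lambda'$, including $\Lambda'$ itself;
- a line through two points, each of which is a point $a$ or the mirror image of one in $\Lambda$.

Special points of $\Lambda'$ are defined symmetrically. All special points have $O(H)$ bits.

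**Lemma 5.1.** *Let $U\subset\Lambda\times\Lambda'$ be a product of open intervals without special points. Suppose that $B$ is given by elementary functions on the two sides of an arc in $U$, and that these functions differ on $U$. Then one is a curved function $\psi$ and the other is a function $\varphi$. After reflecting $a$ in $\Lambda$ and $b$ in $\Lambda'$ if necessary, we have $Ta=b$, $a\notin\Lambda$, and $b\notin\Lambda'$, and the arc lies on the curve*

$$\{(p,q):\ Tp,\ b,\ q\text{ are collinear}\}.\qquad(5.2)$$

*Proof.* If $B$ vanishes somewhere in $U$, then $\Lambda=\Lambda'$ and every polygon contains both intervals. Then $B=\|p-q\|$ on $U$, and there is no such arc.

So assume that $B>0$. Since $p$ and $q$ are not special, the groups at the two ends can be moved along with them. This gives a smooth upper bound which touches $B$ at $(p,q)$. Hence the convex function $B$ is continuously differentiable on $U$. The two elementary functions therefore have equal values and gradients on the arc.

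On $U$, the square of a straight function is $s^2+t^2$ plus a linear combination of $st,s,t,1$. Such a combination cannot vanish with its gradient on an arc unless it is zero. So the two functions are not both straight.

The difference of two functions $\psi$ has the form $g_1(s)+g_2(t)$. The derivative of $g_1$ or $g_2$ vanishes at a point which is not special only if that function is constant on the interval. So the two functions are not both of the form $\psi$.

We are left with a function $\varphi$ and a curved $\psi$. If $T\Lambda=\Lambda'$, both partial derivatives of $\varphi$ are $\pm1$, which is impossible for a curved $\psi$. Thus $T\Lambda\ne\Lambda'$, and so $Tp\notin\Lambda'$ and $q\notin T\Lambda$ on $U$. The line through $Tp$ and $q$ then determines $(p,q)$, so it varies along the arc. By equality of the gradients, this line contains $Ta$ and $b$, after the indicated reflections. Hence $Ta=b$. This point differs from $Tp$ and $q$, so it lies on neither $T\Lambda$ nor $\Lambda'$. ∎

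### 5.2. A bounded number of formulas

**Lemma 5.2.** *There is an absolute constant $C$ with the following property. If a block has height $H$ and the segments $J,J'$ have length at most $2^{-CH}$, then each segment contains at most one special point, and at most* 27 *elementary functions are needed to express $B$ on $J\times J'$.*

*Proof.* The first assertion follows from separation. For the second, we may enlarge $J$ or $J'$ if it is a point.

A curve (5.2) is the graph of a nonconstant fractional linear function. In rational parameters on the two lines, it has $O(H)$-bit coefficients. By Fact 2.1(b), there is a number $r=2^{-O(H)}$ with two properties. Distinct intersection points of such curves are more than $4r$ apart, and so are the two branches of any one curve.

By compactness, any three of the curves that pass sufficiently close to a point of a bounded region have a common point within distance $r$ of it. Fact 2.1(b) shows that distance $2^{-O(H)}$ is sufficiently close. Hence, for $C$ large, all the curves meeting $J\times J'$ pass through one nearby point $o$, and only their branches through $o$ meet $J\times J'$.

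Cut $J$ and $J'$ at their special points and at the coordinates of $o$. This gives at most nine open rectangles, each lying in one quadrant at $o$. The curves meeting one rectangle are all increasing or all decreasing, and they are disjoint in it. They divide it into a sequence of strips. Since $B$ is semialgebraic, Lemma 5.1 shows that it is a single elementary function on each strip. Join neighboring strips that have the same function. Straight and curved functions then alternate.

Fix a curved $\psi$. Let $\theta(p)$ be the angle between $\Lambda$ and the line $pa$, and let $\theta'(q)$ be the angle between $\Lambda'$ and the line $bq$. Measure them so that they increase with $s$ and $t$. The increasing curves (5.2) belonging to $\psi$ are level sets of $\theta'-\theta$ modulo $\pi$. The decreasing ones are level sets of $\theta'+\theta$. So at most one curve of each kind passes through $o$.

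It follows that a curved strip is the first or the last in its rectangle. Each rectangle therefore has at most three strips. ∎

This lemma allows us to *compress* a block. Suppose that $B$ is defined on $J\times J'$ by a formula whose size is any constant. By Fact 2.1(a), we can find 27 functions of the forms (5.1), with real parameters, such that $B$ equals one of them at every point. Decompose $J\times J'$ into connected cells on which their pairwise differences have constant signs. By continuity, $B$ equals one fixed function on each cell. The resulting description of $B$ has an absolutely bounded size, which does not depend on the size of the original formula.

### 5.3. Locating the endpoints

Consider a cycle of $m\le K$ blocks of height $H$, separated by segments $J_1,\dots,J_m$ of length at most one. Let $y_b$ be arclength on $J_b\subset\Lambda_b$, and put
$$G(y)=\sum_bB_b(y_b,y_{b+1}).$$
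Call a block *small* if its length function has a description of bounded size, and if only a bounded number of special points and elementary functions occur on its segments.

A nearly optimal value of $G$ does not locate a minimizer, because $G$ may be almost constant in one direction. The next lemma overcomes this difficulty.

**Lemma 5.3.** *Suppose that the blocks are small, that $\min G>0$, and that the variables $y_b$ satisfy* (4.1). *For $0<\rho<1$, a point within $\rho$ of a minimizer in every coordinate can be found in an expected $\tilde O(m(H+\log(1/\rho)))$ operations.*

*Proof.* Put $\rho'=\rho/(2K_0)$ and $\epsilon=(2^{-H}\rho)^c$ for a large constant $c$. If some $J_b$ is a point, an $\epsilon$-optimal solution suffices by (4.1).

Otherwise, minimize $G\mp\epsilon y_1$ to within $\epsilon^2$, obtaining points $y^\pm$. They are $2\epsilon$-optimal, and every minimizer has its first coordinate in $[y_1^--\epsilon,\,y_1^++\epsilon]$. If $y_1^+-y_1^-\le\rho'/2$, we are done by (4.1).

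In the remaining case, let $y(\tau)$ be the point of the segment $[y^-,y^+]$ with first coordinate $\tau$, and let
$$F(\tau)=\min\{G(y):y_1=\tau\}.$$
Inequality (4.1) has three consequences.

- It suffices to find $\tau$ within $\rho'$ of a minimizer of $F$.
- Every coordinate of $y(\tau)$ moves with speed at least $1/(2K_0)$.
- Let $\tau$ be interior, and let $\tau'$ be sufficiently close to $\tau$. The minimizers defining $F(\tau')$ lie in the open box of radius $r=4K_0\sqrt\epsilon$ about $y(\tau)$.

Call $\tau$ *good* if this box lies in $\prod J_b$ and, on the box, each $B_b$ is a single function $\|T_bp-q\|$. We also require that either $T_b\Lambda_b=\Lambda_{b+1}$, or $T_bp\notin\Lambda_{b+1}$ and $q\notin T_b\Lambda_b$ throughout the box. By Fact 2.1(a), we can test this and find the isometries $T_b$ in $O(m)$ operations.

*Most values are good.* The values of $\tau$ whose boxes reach a special point or an endpoint of a segment have total measure $O(mK_0r)$. By Lemma 5.1, any other $\tau$ is good unless some $B_b$ equals one of its curved functions $\psi$ somewhere in the box.

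Suppose that this happens, for the same $b$ and $\psi$, at three values of $\tau$ with consecutive distances at least $g$. Each $B_b$ is convex along $y(\tau)$, and their sum varies by at most $2\epsilon$. So at the middle value, $B_b$ lies at most $2\epsilon$ below its chord. Hence $\psi$ lies at most $O(r)$ below its chord.

On the other hand, $\psi$ is curved, so one of its two defining points is at distance at least $2^{-O(H)}$ from the corresponding line. Its second derivative along $y(\tau)$ is therefore at least $2^{-O(H)}$. It follows that $g\le2^{O(H)}\sqrt r$. The values that are not good thus have total measure at most $2^{O(H)}\epsilon^{1/4}$, which is less than $\rho'/20$.

*At a good value, $F'$ can be computed exactly.* Choose a positive side of each line $\Lambda_b$. Composing $T_b$ with the reflections in $\Lambda_b$ and $\Lambda_{b+1}$ does not change $\|T_bp-q\|$. We may therefore assume that $T_b^{-1}q$ is on the positive side of $\Lambda_b$ and that $T_bp$ is on the negative side of $\Lambda_{b+1}$. If $T_b\Lambda_b=\Lambda_{b+1}$, we instead let $T_b$ match the positive sides.

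Let $p_1,\dots,p_m$ be the points of a minimizer defining $F(\tau')$, and put $p_{m+1}=p_1$. Its optimality conditions give unit vectors $e_b$ with
$$p_{b+1}-T_bp_b=\|p_{b+1}-T_bp_b\|\,e_b,$$
such that $e_b$ and $T_{b+1}^{-1}e_{b+1}$ have the same component along $\Lambda_{b+1}$ for $b<m$. Here isometries act on vectors by their linear parts. Both vectors point to the closed positive side of $\Lambda_{b+1}$. For a block of length zero, only the tangential component is prescribed, and we choose the normal component to make this true.

Hence $e_{b+1}=T_{b+1}e_b$, so the unfolded tour is straight. It follows that, near $\tau$,
$$F=\|T_m\cdots T_1p_1-p_1\|>0.$$
Its derivative takes $O(m)$ operations to compute.

Finally, we bisect $[y_1^-,y_1^+]$. Draw points from the middle third of the current interval until one is good, and use the sign of $F'$ to discard one side. A constant expected number of draws is needed in each round, and $O(\log(1/\rho'))$ rounds suffice. ∎

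## 6. The algorithm and its complexity

Let $\kappa$ and $c_0$ be constants, to be fixed below, and put $H_j=c_0\kappa^jL$.

**Algorithm TOUR.**

*Step 1.* Carry out the reduction of Theorem 4.1. The reduced stretches are the blocks of level $0$. Set $j=0$.

*Step 2.* If at most $\kappa$ blocks remain, minimize $G$ exactly by Fact 2.1(a) and go to Step 5.

*Step 3.* Divide the blocks into consecutive groups of $\kappa$, the last group possibly smaller. Use Lemma 5.3 to shrink the segments *between groups* to length at most $2^{-CH_{j+1}}$, so that they still contain one common optimal solution. Choose rational endpoints with $O(CH_{j+1})$ bits.

*Step 4.* Make each group a single block. Its length function is the minimum of the sum of the old length functions over the segments inside the group. Compress it as in section 5.2. Increase $j$ by one and go to Step 2.

*Step 5.* Go through the levels in reverse order, and recover the points inside each block by Fact 2.1(a). Convert the result into a tour of (2.1) by Theorem 4.1.

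We first check that the blocks of level $j$ have height $H_j$. Such a block contains $O(\kappa^j)$ polygons. A point of a segment which lies on only one of the segment's boundary lines lies on its supporting line. So shrinking the segments creates no new reflections, and every isometry $T$ has $O(\kappa^jL)$ bits.

The segments inside the block were last shrunk at an earlier level, so their endpoints have $O(L+CH_{j-1})$ bits. The height is therefore at most $c_1(\kappa^jL+CH_{j-1})$ for an absolute constant $c_1$. The second term is absent when $j=0$. With $c_0=2c_1$ and $\kappa\ge2c_1C$, the height is at most $H_j$.

The blocks of level $0$ are small because they have bounded size. The later blocks are small by Lemma 5.2. Shrinking the segments preserves the optimal value, so it preserves (4.1). Thus Lemma 5.3 applies at every level. Merging and compression are exact, and so Step 5 returns an optimal tour.

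Whenever Step 3 is executed at level $j$, there are $O(k/\kappa^j)$ blocks and we compute $O(\kappa^jL)$ digits. Each level therefore costs $\tilde O(kL)$ operations, and there are $O(\log k)$ levels. For a pinned problem, Step 1 costs $\tilde O(nL)$ operations. For any other problem, it also makes $O(L)$ calls to the pinned algorithm. Therefore, we have the main theorem.

**Theorem 6.1.** *Let a cyclic sequence of compact convex polygons in the plane be given by $n$ half-planes with $L$-bit integer coefficients, $L\ge\log n$. The polygons may intersect and may be segments or points. Algorithm TOUR computes an exact optimal solution of* (2.1) *in an expected $\tilde O(nL^2)$ operations in the model of section 2. If one of the polygons is a point, it takes an expected $\tilde O(nL)$ operations.* ∎

## 7. Applications

In this section, operations are counted as in Theorem 6.1, and $L\ge\log n$.

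### 7.1. Shortest paths through convex polygons

To find a shortest path from a point $s$ to a point $t$ through $P_1,\dots,P_k$, use the cyclic sequence $\{s\},P_1,\dots,P_k,\{t\}$. The closing leg has constant length.

If the ends may be anywhere in $P_1$ and $P_k$, use the sequence $P_1,\dots,P_k,P_{k-1},\dots,P_2$. An optimal tour of this sequence consists of two optimal paths. We obtain the following theorem.

**Theorem 7.1.** *A shortest path visiting, in a given order, convex polygons with $n$ edges and $L$-bit data can be computed exactly. The expected number of operations is $\tilde O(nL)$ if its ends are given $L$-bit points, and $\tilde O(nL^2)$ if its ends are free.* ∎

### 7.2. The shortest tour of a set of lines

Given $n$ lines with $L$-bit coefficients, we seek a shortest closed curve meeting all of them. No order is prescribed. The problem is trivial if the lines are all parallel. Otherwise, an optimal curve has length at most $K$ and meets two crossing lines, so it lies in a square of side $K$ about the origin.

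Take both closed half-planes of every line and intersect them with this square. Sort the resulting $2n$ polygons by the angles of the inner normals of the half-planes.

A tour of these polygons meets every line, since it visits both sides of the line. Conversely, take an optimal curve for the lines. The boundary of its convex hull is no longer than the curve. This boundary passes through the extreme points of the hull in the sorted directions, in order, and each such point lies in the corresponding polygon. The two problems therefore have the same optimal value.

**Theorem 7.2.** *A shortest closed curve meeting $n$ lines in the plane with $L$-bit integer coefficients can be computed exactly in an expected $\tilde O(nL^2)$ operations.* ∎

## 8. Conclusions

In this paper, we have shown that an interior-point algorithm can solve the planar touring problem for convex polygons exactly, without any nondegeneracy assumption. For integer coefficients of polynomial size, the expected number of real operations is $n\log^{O(1)}n$. The dual solution resolves the degenerate parts of the tour at low precision. High precision is used only after most of the variables have been eliminated.

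The bound counts real operations rather than bit operations, and it depends on $L$. The constants coming from quantifier elimination are large, and the algorithm has not been implemented. We do not know whether the dependence on $L$ can be removed for intersecting polygons, or whether the method extends to fences and thereby to general watchman routes.
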